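\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\s}{\mathrm{s}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\Veq}{V^{\mathrm{eq}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{A Sharp Condition for Almost-Global Synchronization by Reactive Power Sharing in Lossless Virtual Power Plants with Balanced Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Droop-controlled inverters with tightly regulated voltages can lock into stable states in which power circulates around a loop. We show that reactive power sharing removes these states. The model has the fully coupled nonlinear power flow, lossless lines, inductive shunt loads and constant-power active loads. Suppose the dispatch is balanced, meaning that no active power has to cross the lines. Then a standard consensus controller for reactive power sharing reaches the in-phase operating point from almost every initial state, provided the algebraic connectivity, measured relative to the reactive outputs, is at least $2$. The constant $2$ cannot be lowered. Without reactive load, the conclusion holds on every connected graph and for all gains. A sampled-data optimization-based controller has the same property on any compact set of initial states if its step size is small. For conventional $Q$-$V$ droop, the corresponding threshold lies between $2$ and $40/9$. For unbalanced dispatch, we prove that the consensus controller has exactly one stable steady state under an explicit light-loading condition.
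\end{abstract}

\section{The Coupled Virtual Power Plant Control Setup}\label{sec:setup}
We study $n\ge2$ grid-forming inverter-interfaced distributed generators (GFM-IIDGs) in the virtual power plant (VPP) architecture of Khatana, Chakraborty and Salapaka~\cite{KCS1,KCS2}. That architecture can be tuned either for reactive power sharing or for voltage regulation. Its analysis in~\cite{KCS1,KCS2} linearizes the active power in the angles and removes the angles from the reactive power. Here both dependences are kept in full, and we ask how the tuning affects synchronization.

Bus $i$ has the phasor $z_i=V_ie^{j\delta_i}$, with $V_i>0$ and $V_{\rm nom}=1$. The lines are lossless, form a connected graph, and have susceptance magnitudes $b_{ik}=b_{ki}>0$. Bus $i$ has neighbors $N_i$ and carries an inductive load $b_i^\sh\ge0$. The active power sent into the lines and the reactive output are
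\begin{align}
P_i&=\textstyle\sum_{k\in N_i}b_{ik}V_iV_k\sin(\delta_i-\delta_k),\label{eq:P}\\
Q_i&=b_i^\sh V_i^2+\textstyle\sum_{k\in N_i}b_{ik}\big(V_i^2-V_iV_k\cos(\delta_i-\delta_k)\big).\label{eq:Q}
\end{align}
Let the constant $P_i^{\rm d}$ be the active load at bus $i$ minus the output of the grid-following (GFL) units there. Under $P$-$\omega$ droop with coefficients $r_{\omega_i}>0$ and filter constants $\tau_{P_i}>0$, the synchronous frequency is $\omega_{\rm syn}=\omega_{\rm nom}-\sum_iP_i^{\rm d}/\sum_ir_{\omega_i}^{-1}$. In the frame rotating at $\omega_{\rm syn}$,
\begin{equation}\label{eq:freq}
\dot\delta_i=\omega_i,\qquad \tau_{P_i}\dot\omega_i=-\omega_i-r_{\omega_i}(P_i-p_i),
\end{equation}
where $p_i:=(\omega_{\rm nom}-\omega_{\rm syn})/r_{\omega_i}-P_i^{\rm d}$ and $\sum_ip_i=0$. The dispatch is \emph{balanced} if $p=0$, that is, if $r_{\omega_i}P_i^{\rm d}$ does not depend on $i$. This holds, for example, when the GFL units cover their local loads. Angles are taken modulo $2\pi$ and modulo a common rotation. A state is \emph{in phase} if all its angles agree.

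Define $w_i:=\log V_i$ and the Hermitian forms
\[
\cL(y):=\sum_{\{i,k\}}b_{ik}|y_i-y_k|^2,\quad \cB(y):=\cL(y)+\sum_ib_i^\sh|y_i|^2,
\]
where $\{i,k\}$ runs over the lines. The energy $U:=\frac12\cB(z)$ satisfies
\begin{equation}\label{eq:grad}
\partial U/\partial\delta_i=P_i,\quad \partial U/\partial w_i=Q_i,\quad q:=\textstyle\sum_iQ_i=2U.
\end{equation}
Given voltage droop coefficients $r_{V_i}>0$, let $\mathbf R:=\operatorname{diag}(r_{V_i})$, $\bar r:=1/\sum_ir_{V_i}^{-1}$ and $\chi_i:=\bar r/r_{V_i}$. We write
\[
\av{y}:=\textstyle\sum_i\chi_iy_i,\quad \Var y:=\av{|y-\av y|^2},\quad g:=\av w .
\]
Equal per-unitized reactive power sharing means $Q=q\chi$. The geometric mean voltage is nominal when $g=0$. Three voltage controllers are considered.

\emph{C1: Sampled-data optimization.} At the instants $t_\s=\s T$, where $T=\Delta_0+\Delta$, $\Delta_0\ge0$ and $\Delta>0$, the GFM-IIDGs solve
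\begin{equation}\label{eq:opt}
\begin{aligned}
&x_\s:=\argmin_{x_1=\dots=x_n}\ \textstyle\sum_i\frac{\chi_i}{2}\big(x_i-\alpha_i(t_\s)\big)^2,\\
&\alpha_i:=r_{V_i}Q_i-w_i .
\end{aligned}
\end{equation}
The voltages are held during the computation time $\Delta_0$. They are then ramped with a step size $\gamma>0$:
\begin{equation}\label{eq:C1}
\dot w_i=\tfrac{\gamma}{\Delta}\big(x_{\s,i}-r_{V_i}Q_i(t_\s)\big),\quad t\in(t_\s+\Delta_0,t_{\s+1}).
\end{equation}
This keeps the consensus problem and the hold-and-ramp actuation of~\cite{KCS1}, but it is a modified law. It integrates the unfiltered sharing error in logarithmic voltages, it has no interval constraints, and~\eqref{eq:opt} is assumed to be solved exactly.

\emph{C2: Continuous consensus.} With the Laplacian $L_{\rm c}$ of any connected, undirected, positively weighted communication graph,
\begin{equation}\label{eq:C2}
\dot w=-\mathbf RL_{\rm c}\mathbf RQ .
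\end{equation}
This is the controller of De Persis and Monshizadeh~\cite{DPM}, a variant of the one in~\cite{SSRS}. It conserves $g$, and we consider it on $\{g=0\}$. Other values of $g$ correspond to a change of voltage base.

\emph{C3: Droop with a held secondary signal.} For constants $T_i>0$, $\mu\ge0$ and $u$ with $E:=u+\mu>0$,
\begin{equation}\label{eq:C3}
T_i\dot V_i=u-\mu(V_i-1)-r_{V_i}Q_i .
\end{equation}
For $\mu>0$ this is conventional $Q$-$V$ droop. The voltage law of~\cite{KCS1} takes this form when its secondary signal is common and constant and its hyper-parameters $\beta_V,\beta_Q>-1$ are common, with $\mu=(1+\beta_V)/(1+\beta_Q)$. The sharing tuning of~\cite{KCS1} is $\mu\ll1$, and the regulation tuning is $\mu\gg1$.

Following~\cite{SOARS,DPM}, we associate with C3 the potential
\begin{equation}\label{eq:F}
F_\mu:=U+\textstyle\sum_i(\mu V_i-E\log V_i)/r_{V_i}.
\end{equation}
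Suppose $\mu>0$ or $b^\sh\ne0$. On in-phase states, $F_\mu$ is strictly convex in $V$ and has compact sublevel sets. It therefore has exactly one in-phase critical point $V^\star$. Define the \emph{connectivity index}
\begin{equation}\label{eq:index}
\lambda_\mu:=\min_{y\ne0,\ \av y=0}\ \frac{\sum_{\{i,k\}}b_{ik}V_i^\star V_k^\star|y_i-y_k|^2}{\sum_i(E/r_{V_i})|y_i|^2}.
\end{equation}
For $\mu=0$, the weights $E/r_{V_i}$ are the reactive outputs at $V^\star$, and $V^\star$ is proportional to $\sqrt E$. Hence $\lambda_0$ does not depend on $E$. Exactly one value of $E$ gives $g=0$, and we denote that profile by $\Veq$. If $b^\sh=0$, we set $\Veq:=\mathbf 1$ and $\lambda_0:=\infty$.

Our main condition is $\lambda_0\ge2$. For inverters of equal rating, it says that the Laplacian with weights $b_{ik}\Veq_i\Veq_k$ has algebraic connectivity at least twice the reactive output of one inverter. It is checked at the desired operating point alone.

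The convergence results of~\cite{SOARS,SSRS,DPM} for droop and sharing controllers hold near a given equilibrium. The global analysis in~\cite{SEO} takes the voltage magnitudes to be constant. In that case $U$ is the Kuramoto energy, which has stable twisted states on rings however strong the lines are~\cite{WSG}. Such states are known to be absent from dense graphs, expanders and related classes~\cite{LXB,ABKSST,McRae}. Synchronization on all connected graphs has been obtained by changing the coupling or adding auxiliary variables~\cite{SS}, or by passing to higher-dimensional spheres~\cite{MTG}. Free amplitudes are studied for Stuart--Landau oscillators in~\cite{MPRT,CH}. For inverters, almost-global stability, including nonzero power flows, is obtained in~\cite{CGBD} by replacing droop with a virtual oscillator whose gains satisfy a connectivity condition.

The results below keep the ordinary frequency droop~\eqref{eq:freq}. Steep voltage droop is known to destabilize heavily loaded lines~\cite{Bacic}. We prove that, under sharing with balanced dispatch and $\lambda_0\ge2$, this effect destabilizes every steady state except the desired one. Conductances, line dynamics and current limits are outside our model.

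\section{Stability Analysis}\label{sec:analysis}
A critical point with positive semi-definite Hessian is called a \emph{second-order point}. This notion does not depend on coordinates, so we may use either $(\delta,w)$ or $z$.

\subsection{Analysis of GFM-IIDG Steady States}
With balanced dispatch, the steady states of C1 and C2 are the critical points of $U$ on $\{g=0\}$. Those of C3 are the critical points of $F_\mu$. The first result determines which of them can be stable, with no prior restriction on their angles or voltages.

\begin{theorem}\label{thm:landscape}
On every connected network~\eqref{eq:P}--\eqref{eq:Q}, the following hold.
\begin{itemize}
\item[(i)] If $\lambda_0\ge2$, the in-phase state $\Veq$ is the only second-order point of $U$ on $\{g=0\}$.
\item[(ii)] If $\mu>0$ and $\lambda_\mu\ge40/9$, the in-phase state $V^\star$ is the only second-order point of $F_\mu$.
\item[(iii)] If $b^\sh\ne0$, $u>0$ and $\lambda_0\ge2$, there is $\mu_0>0$ such that the conclusion of (ii) holds for all $\mu\in[0,\mu_0]$.
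\end{itemize}
In each case the Hessian at the in-phase state is positive definite modulo rotation.
\end{theorem}

\begin{proof}
As in~\cite{LXB,MTG}, we add up the Hessian over chosen directions. Our directions combine a common translation of the phasors with a doubling of their angles. Splitting the buses into two weighted groups then reduces the problem to scalar inequalities.

\textbf{Step 1: The constraint, and networks without load.}
Let $z$ be a critical point of $U$ on $\{g=0\}$. By~\eqref{eq:grad}, $P=0$ and $Q=q\chi$. Suppose $q>0$, and take $E=\bar rq$. Then $z$ is a critical point of $F_0=U-qg$. Writing $w=\tilde w+g\mathbf 1$ with $\av{\tilde w}=0$ gives
\[
F_0=e^{2g}U(\delta,\tilde w)-qg .
\]
The Hessian of $F_0$ at $z$ is thus the direct sum of the constrained Hessian of $U$ and the positive number $2q$. If $b^\sh\neq0$, then $q>0$ always, and it suffices to prove (i) for $F_0$.

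Now let $b^\sh=0$ and $q>0$. The second derivative of $F_0$ along $z+\epsilon y$ is $\cL(y)+q\re\av{y^2/z^2}$, where products and quotients of vectors are taken entrywise. For real $t$, its values at $y=t\mathbf 1-z^2$ and $y=j(t\mathbf 1+z^2)$ add up to
\[
2\cL(z^2)-4qt,
\]
which is negative for large $t$. A second-order point therefore has $q=\cL(z)=0$, so $z=\mathbf 1$ up to rotation. The Hessian there is $\cL(\delta)+\cL(\tilde w)$. This proves (i) for $b^\sh=0$. From now on, $\mu>0$ or $b^\sh\ne0$.

\textbf{Step 2: Normalization by the in-phase state.}
We use a substitution familiar from Ginzburg--Landau theory~\cite{LM}. Let $z_i=V_i^\star\zeta_i$ and $\zeta_i=\rho_i\nu_i$, with $\rho_i>0$ and $\nu_i=e^{j\delta_i}$. Expanding each line term gives
\[
\cB(z)=\textstyle\sum_{\{i,k\}}b_{ik}V_i^\star V_k^\star|\zeta_i-\zeta_k|^2+\sum_iQ_i^\star\rho_i^2 .
\]
Here $Q_i^\star=(1-\beta_i)E/r_{V_i}$ is the reactive output at $V^\star$, and $\beta_i:=\mu V_i^\star/E$. At a bus where $V^\star$ is largest, $Q_i^\star\ge0$ by~\eqref{eq:Q}. Hence $0\le\beta_i\le1$ at every bus.

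Up to a positive factor and an additive constant, $F_\mu$ equals
\[
\tfrac12D(\zeta)+\big\langle\tfrac12(1-\beta)\rho^2+\beta\rho-\log\rho\big\rangle,
\]
where $D(y):=\sum_{\{i,k\}}a_{ik}|y_i-y_k|^2$ and $a_{ik}:=\bar rb_{ik}V_i^\star V_k^\star/E$. By~\eqref{eq:index},
\begin{equation}\label{eq:poincare}
D(y)\ge\lambda_\mu\Var y,\qquad y\in\mathbb C^n .
\end{equation}
Define
\begin{align*}
h&:=\rho^{-2}-\beta\rho^{-1}-(1-\beta),\qquad C:=\rho^{-2}-\tfrac12\beta\rho^{-1},\\
\phi&:=h\rho=(1-\rho)\big(1+(1-\beta)\rho\big)/\rho ,
\end{align*}
and the Hermitian form $\cA(y):=D(y)-\av{h|y|^2}$. The point $\zeta$ is critical exactly when
\begin{equation}\label{eq:crit}
\textstyle\sum_{k\in N_i}a_{ik}(\zeta_i-\zeta_k)=\chi_ih_i\zeta_i\quad\text{for all }i,
\end{equation}
that is, when $\zeta$ lies in the kernel of $\cA$. The second derivative along $\zeta+\epsilon y$ is
\begin{equation}\label{eq:hess}
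\cH(y)=\cA(y)+2\big\langle C\,(\re\bar\nu y)^2\big\rangle .
\end{equation}
At $\zeta=\mathbf 1$ we have $h=0$ and $C\ge\frac12$. Thus $\cH(y)>0$ there unless $y\in j\mathbb R\mathbf 1$, which proves the last assertion of the theorem.

In Steps 3--6 we assume, for contradiction, that $\zeta$ is a second-order point that is not in phase. By connectivity,
\[
\Theta:=D(\zeta)-D(\rho)=\textstyle\sum_{\{i,k\}}a_{ik}\rho_i\rho_k|\nu_i-\nu_k|^2>0 .
\]
Multiply~\eqref{eq:crit} by $\bar\zeta_i$ at a bus where $\rho$ is largest, and take real parts. This gives $h_i\ge0$, and so $\rho_i\le1$. Therefore, at every bus,
\begin{equation}\label{eq:maxp}
\rho\le1,\qquad 0\le\phi\le\rho^{-1}-\rho .
\end{equation}

\textbf{Step 3: Two weighted groups of buses.}
Rotate $\zeta$ so that $m:=\av\zeta$ is real and nonnegative. Define
\[
\av f_\pm:=\big\langle\tfrac12(1\pm\cos\delta)f\big\rangle,\qquad \kappa_\pm:=\av{\mathbf 1}_\pm ,
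\]
so that $\kappa_++\kappa_-=1$. Summing~\eqref{eq:crit} over $i$ gives $\av{\phi\nu}=0$. Hence
\[
\av\phi_+=\av\phi_-=:\Phi .
\]
Since $\av{\phi\rho}=D(\zeta)>0$, we have $\Phi>0$ and thus $\kappa_\pm>0$. Let $R_\pm:=\av\rho_\pm/\kappa_\pm$.

For real $x_+,x_-$, consider $y=\frac12(x_++x_-)\zeta+\frac12(x_+-x_-)\rho$. Then
\begin{align*}
|y|^2&=\textstyle\sum_\pm\frac12(1\pm\cos\delta)x_\pm^2\rho^2,\\
\av y&=x_+\kappa_+R_+-x_-\kappa_-R_- .
\end{align*}
Using $\av{\rho^2}_\pm\ge\kappa_\pm R_\pm^2$, we get
\[
\Var y\ge\kappa_+\kappa_-(x_+R_++x_-R_-)^2 .
\]
Also, $\zeta$ is in the kernel of $\cA$ and $\cA(\rho)=-\Theta$. So $\cA(y)=-\frac14(x_+-x_-)^2\Theta$. Inequality~\eqref{eq:poincare} now gives
\begin{multline}\label{eq:A}
x_+^2\av{\phi\rho}_++x_-^2\av{\phi\rho}_--\tfrac14(x_+-x_-)^2\Theta\\
\ge\lambda_\mu\kappa_+\kappa_-(x_+R_++x_-R_-)^2\ge0 .
\end{multline}

\textbf{Step 4: Two test directions.}
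For $t_+,t_->0$, let $\sigma:=\frac12(t_++t_-)$ and $\sigma':=\frac12(t_+-t_-)$, and take
\[
y_1:=\mathbf 1-\sigma\rho\nu^2-\sigma'\zeta,\qquad y_2:=j(\mathbf 1+\sigma\rho\nu^2).
\]
Their radial components are
\begin{align*}
\re\bar\nu y_1&=(1-\sigma\rho)\cos\delta-\sigma'\rho,\\
\re\bar\nu y_2&=(1-\sigma\rho)\sin\delta .
\end{align*}
The squares of these add up to $\sum_\pm\frac12(1\pm\cos\delta)(1-t_\pm\rho)^2$. By the kernel property and the parallelogram law,
\[
\cA(y_1)+\cA(y_2)=-2\av h+2\sigma^2\cA(\rho\nu^2).
\]
Whenever $\nu_i\ne\nu_k$ we have $|\nu_i^2-\nu_k^2|<2|\nu_i-\nu_k|$. Thus
\[
\cA(\rho\nu^2)=\textstyle\sum_{\{i,k\}}a_{ik}\rho_i\rho_k|\nu_i^2-\nu_k^2|^2-\Theta<3\Theta .
\]
From $\cH(y_1)+\cH(y_2)\ge0$ we conclude that
\begin{equation}\label{eq:B}
\tfrac34(t_++t_-)^2\Theta>\textstyle\sum_\pm\big\langle h-C(1-t_\pm\rho)^2\big\rangle_\pm .
\end{equation}

\textbf{Step 5: The case $\mu=0$, $\lambda_0\ge2$.}
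Here $\beta=0$ and $\phi=\rho^{-1}-\rho$. Jensen's inequality, applied to $\rho^2$ and to $\rho^{-1}$, gives
\begin{equation}\label{eq:jensen}
\av{\phi\rho}_\pm\le\kappa_\pm(1-R_\pm^2)\le R_\pm\Phi .
\end{equation}
Moreover, $h-C(1-t\rho)^2=2t(\phi+\rho)-1-t^2$. With $t_\pm=R_\pm$, the terms on the right of~\eqref{eq:B} are therefore
\[
2R_\pm\Phi-\kappa_\pm(1-R_\pm^2)\ge R_\pm\Phi .
\]
Writing $d:=R_++R_-$, we obtain
\begin{equation}\label{eq:key}
3d\,\Theta>4\Phi .
\end{equation}
We now use~\eqref{eq:A} together with~\eqref{eq:jensen} in three ways.

First, $(x_+,x_-)=(R_-,-R_+)$ gives $d\,\Theta\le4R_+R_-\Phi$. By~\eqref{eq:key},
\begin{equation}\label{eq:third}
R_+R_->\tfrac13 .
\end{equation}
Second, $(x_+,x_-)=(1,1)$ gives $\Phi\ge2\kappa_+\kappa_-d$. By~\eqref{eq:key}, $\Theta>\frac83\kappa_+\kappa_-$.

Third, the choices $(1,0)$ and $(0,1)$ give
\begin{align*}
\kappa_\pm(1-R_\pm^2)&\ge\tfrac14\Theta+2\kappa_+\kappa_-R_\pm^2\\
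&>\tfrac23\kappa_+\kappa_-(1+3R_\pm^2).
\end{align*}
This says that $\kappa_\mp<2/(1+3R_\pm^2)-\frac12$. Adding the two inequalities yields
\[
\frac1{1+3R_+^2}+\frac1{1+3R_-^2}>1 ,
\]
which is equivalent to $9R_+^2R_-^2<1$. This contradicts~\eqref{eq:third}. So $F_0$ has no second-order point other than $V^\star$, and (i) follows.

\textbf{Step 6: The case $\mu>0$, $\lambda_\mu\ge40/9$.}
The averages $f\mapsto\av{\phi f}_\pm/\Phi$ define probability measures supported where $\rho<1$. Let
\[
\hat R_\pm:=\av{\phi\rho}_\pm/\Phi\in(0,1),
\]
and put $\hat d:=\hat R_++\hat R_-$ and $\Pi:=\hat R_+\hat R_-$. Direct expansion gives
\[
h-C(1-\rho)^2-\tfrac12(3-\rho)\phi=\frac{(1-\beta)(1-\rho)^3}{2\rho}\ge0 .
\]
Hence~\eqref{eq:B} with $t_\pm=1$ gives $3\Theta>\Phi(3-\hat d/2)$. Inequality~\eqref{eq:A} with $(x_+,x_-)=(\hat R_-,-\hat R_+)$ gives $\hat d\,\Theta\le4\Pi\Phi$. Since $2\sqrt\Pi\le\hat d<2$,
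\[
12\Pi>3\hat d-\tfrac12\hat d^2\ge6\sqrt\Pi-2\Pi ,
\]
and therefore $\Pi>9/49$.

For the opposite bound, let $f(x):=x/(1-x^2)$ and $[x]^+:=\max\{x,0\}$. By~\eqref{eq:maxp}, $\phi f(\rho)\le1$ wherever $\rho<1$. The functions $f(x)([x\mp m]^+)^2$ are convex on $[0,1)$, being products of nonnegative, nondecreasing convex functions. The Jensen and Cauchy--Schwarz inequalities give
\begin{align*}
\Var\zeta&=\av{(\rho-m)^2}_++\av{(\rho+m)^2}_-\\
&\ge\Phi\textstyle\sum_\pm f(\hat R_\pm)\big([\hat R_\pm\mp m]^+\big)^2\\
&\ge\frac{\Phi\hat d^2}{1/f(\hat R_+)+1/f(\hat R_-)}=\frac{\Phi\hat d\,\Pi}{1-\Pi}.
\end{align*}
As $D(\zeta)=\Phi\hat d$, inequality~\eqref{eq:poincare} implies $\Pi\le1/(1+\lambda_\mu)\le9/49$. This contradiction proves (ii).

\textbf{Step 7: Small $\mu$.}
Under the hypotheses of (iii), the critical points of $F_\mu$, $0\le\mu\le1$, lie in one compact set. Indeed, they satisfy $r_{V_i}Q_i=E-\mu V_i$. Thus $\cB(z)\le E/\bar r$, which bounds $V$ from above because $\cB$ is positive definite. Then $u\le\mu V_i+r_{V_i}Q_i=O(V_i)$ bounds $V_i$ from below.

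Suppose that out-of-phase second-order points exist for a sequence $\mu\to0$. By Step 5, a subsequence converges to the in-phase critical point of $F_0$. The in-phase critical points of $F_\mu$ converge to the same point. That point is nondegenerate, so by the implicit function theorem $F_\mu$ has only one critical point near it for small $\mu$. This contradiction proves (iii).
\end{proof}

\subsection{Analysis of the Coupled Voltage and Frequency Loops}
We now pass from steady states to trajectories. The state $x=(\delta,\omega,w)$ lies in $\mathbb T^{n-1}\times\mathbb R^n\times\mathbb R^n$, restricted to $\{g=0\}$ for C2. ``Almost every'' refers to Lebesgue measure on this space. All droop coefficients and time constants may differ between inverters.

\begin{theorem}\label{thm:global}
Consider~\eqref{eq:P}--\eqref{eq:freq} with balanced dispatch.
\begin{itemize}
\item[(i)] If $\lambda_0\ge2$, then under C2 almost every solution converges to the in-phase state with $\omega=0$ and $V=\Veq$. In particular, this holds on every connected network when $b^\sh=0$.
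\item[(ii)] If $\lambda_0\ge2$, then for every $\Delta_0$, $\Delta$ and compact set $\mathcal K$ of states there is $\gamma_0>0$ with the following property. Under C1 with $\gamma\in(0,\gamma_0]$, almost every solution starting in $\mathcal K$ converges to that same state.
\item[(iii)] Under the hypotheses of Theorem~\ref{thm:landscape}(ii), or those of Theorem~\ref{thm:landscape}(iii) with $\mu\le\mu_0$, almost every solution under C3 converges to the in-phase state with $\omega=0$ and $V=V^\star$.
\end{itemize}
In each case the limit is locally exponentially stable. In (i) and (ii) it has exact reactive power sharing and nominal geometric mean voltage.
\end{theorem}

\begin{proof}
Let $\Psi$ advance the state from time $0$ to time $T$, with $T:=1$ for C2 and C3. We verify the hypotheses of Lemma~\ref{lem:global}.

\textbf{Step 1: Energy functions.}
Let $K:=\frac12\sum_i\tau_{P_i}\omega_i^2/r_{\omega_i}$. By~\eqref{eq:freq} and~\eqref{eq:grad},
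\begin{equation}\label{eq:balance}
\tfrac{d}{dt}(K+U)=-\textstyle\sum_i\omega_i^2/r_{\omega_i}+Q^\top\dot w .
\end{equation}
Define the real-analytic function
\[
H:=\begin{cases}e^{-2g}(K+U)+g^2&\text{for C1},\\ K+U&\text{for C2},\\ K+F_\mu&\text{for C3}.\end{cases}
\]
Its sublevel sets are compact. For C3 this follows from $U\ge\frac12\cB(V)$. For C1 and C2, a bound on $H$ bounds $g$, $K$ and $\cL(V)\le2U$. Since $\min_iV_i\le e^g$, connectivity bounds $V$ from above. The lower bound on $g$ then bounds each $V_i$ away from zero.

For C1 we have $H=e^{-2g}K+U(\delta,\tilde w)+g^2$. Thus, in all three cases, Theorem~\ref{thm:landscape} shows that the claimed limit is the only second-order point of $H$, and that $\nabla^2H$ is positive definite there.

Fix $\bar H$ such that $\mathcal O:=\{H<\bar H\}$ contains this point and, for C1, the set $\mathcal K$. Below, $c_1,c_2,\dots$ are positive constants that are valid on $\{H\le\bar H+1\}$ and do not depend on $\gamma$. For a solution starting at $x\in\mathcal O$, let
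\[
I(t):=\textstyle\int_0^t\big(\|\omega\|^2+\|\dot w\|^2\big)\,dt' .
\]
On $[0,t]$, with $t\le T$, the pair $(\delta,w)$ moves by at most $\sqrt{TI(t)}$.

\textbf{Step 2: Dissipation under C2 and C3.}
For C3, $\dot w_i=-(r_{V_i}/(T_iV_i))\,\partial F_\mu/\partial w_i$. Hence
\[
\dot H=-\textstyle\sum_i\omega_i^2/r_{\omega_i}-\sum_iT_iV_i\dot w_i^2/r_{V_i}.
\]
For C2, the matrix $M:=\mathbf RL_{\rm c}\mathbf R$ is positive semi-definite, with kernel spanned by $\chi$. So $Q^\top\dot w=-Q^\top MQ\le-\|\dot w\|^2/\|M\|$. In both cases,
\begin{equation}\label{eq:diss}
H(x(t))\le H(x)-c_1I(t),\qquad 0\le t\le T .
\end{equation}
In both cases $\nabla_wH=O(\|\dot w\|)$ as well, where for C2 the gradient is the projection of $Q$ onto $\chi^\perp$. This gradient depends only on $(\delta,w)$, so it varies by $O(\sqrt{I(T)})$ over the period. Averaging over $[0,T]$ gives
\begin{equation}\label{eq:gradw}
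\nabla_wH(x)=O\big(\sqrt{I(T)}\big).
\end{equation}

\textbf{Step 3: Dissipation under C1.}
Let $\tilde Q:=Q-q\chi$, so that $\mathbf 1^\top\tilde Q=0$. Let $\tilde Q_0$ and $g_0$ be the values at $t=0$. Every entry of the optimizer in~\eqref{eq:opt} equals $\av\alpha=\bar rq-g$. During the ramp, therefore,
\begin{equation}\label{eq:ramp}
\dot w=-\tfrac\gamma\Delta(\mathbf R\tilde Q_0+g_0\mathbf 1),\qquad \dot g=-\tfrac\gamma\Delta g_0 .
\end{equation}
By~\eqref{eq:balance} and $q=2U$,
\[
\dot H=e^{-2g}\Big(-\sum_i\frac{\omega_i^2}{r_{\omega_i}}-2\dot gK+\tilde Q^\top\dot w\Big)+2g\dot g .
\]
For small $\gamma$, the term $2|\dot g|K$ is at most half of the sum. During the ramp, if $\gamma\le\frac12$, we have $2g\dot g\le-\gamma g_0^2/\Delta$. Young's inequality also gives
\[
\tilde Q^\top\dot w=-\tfrac\gamma\Delta\tilde Q^\top\mathbf R\tilde Q_0\le-\tfrac{\gamma}{2\Delta}\tilde Q_0^\top\mathbf R\tilde Q_0+c_2\gamma I(t),
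\]
because $\|\tilde Q-\tilde Q_0\|^2=O(I(t))$. During the hold, $\dot w=0$. Consequently, as long as $H\le\bar H+1$,
\[
\dot H\le-c_3\big(\|\omega\|^2+\|\dot w\|^2\big)+c_4\gamma I(t).
\]
For $\gamma\le c_3/(2c_4T)$, integration gives~\eqref{eq:diss} with $c_1=c_3/2$. In particular, the solution does not leave $\mathcal O$. For fixed $\gamma$, \eqref{eq:ramp} also shows that $g_0$ and $\tilde Q_0$ are $O(\sqrt{I(T)})$.

\textbf{Step 4: The descent inequality.}
Over one period, $P$ varies by $O(\sqrt{I(T)})$. Multiply the second equation of~\eqref{eq:freq} by $t(T-t)$ and integrate by parts over $[0,T]$. This gives $P(0)-p=O(\sqrt{I(T)})$. The same equation then shows that $\int_0^T\|\dot\omega\|\,dt$ is $O(\sqrt{I(T)})$. Hence so is $\max_{[0,T]}\|\omega\|$.

For C1 we have $\nabla_wH=e^{-2g}(\tilde Q-2K\chi)+2g\chi$, so~\eqref{eq:gradw} holds in this case too. In all three cases,
\[
\|\nabla H(x)\|^2+\dist(x,\Psi x)^2=O(I(T))
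\]
uniformly on $\mathcal O$. Together with~\eqref{eq:diss}, this is the descent inequality~\eqref{eq:descent} of Lemma~\ref{lem:local}.

\textbf{Step 5: Conclusion.}
For C2 and C3, $\Psi$ is the time-one map of a smooth flow, and hence a local diffeomorphism. For C1, $\Psi$ is smooth in $(x,\gamma)$, and at $\gamma=0$ it is the time-$T$ map of a flow. So $\det D\Psi\ne0$ on the compact closure of $\mathcal O$ for small $\gamma$.

Lemma~\ref{lem:global} now gives convergence from almost every point of $\mathcal O$, and Lemma~\ref{lem:local} gives local exponential stability. Both extend to times between samples by Lipschitz dependence on the initial state. For C2 and C3, let $\bar H\to\infty$ along the integers.
\end{proof}

The next result shows that the constant $2$ is optimal. It also shows that the two tunings of~\cite{KCS1} have different global behavior. The calculation is a discrete form of the classical Eckhaus analysis~\cite{TB}.

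\begin{theorem}\label{thm:sharp}
Consider a ring of $n\ge5$ buses with $b_{ik}=r_{V_i}=1$, equal loads $b_i^\sh=b_0$ and balanced dispatch. Let $\psi:=2\pi/n$ and $\ell_k:=2-2\cos k\psi$. There is a locally exponentially stable steady state with $\delta_i=i\psi$ in each of the following cases:
\begin{itemize}
\item[(i)] under C2, or C1 with small $\gamma$, if $b_0>0$ and $\lambda_0=\ell_1/b_0<2\cos\psi$;
\item[(ii)] under C3, if $b_0=u=0$ and $\lambda_\mu=\ell_1/\mu<(1+\cos\psi)\cos\psi$.
\end{itemize}
Consequently, for each of the three controllers and each index value in $(0,2)$, there is a network on which the conclusion of Theorem~\ref{thm:global} fails.
\end{theorem}

\begin{proof}
The in-phase profile is $\mathbf 1$, which gives the stated indices. Let $z_i=V\nu_i$ with $\nu_i=e^{ji\psi}$. This is a critical point of $F_\mu$ when $(b_0+\ell_1)V^2+\mu V=E$. With $A:=b_0+\mu/(2V)$, the second derivative along $z+\epsilon y$ is
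\[
\cL(y)+A\textstyle\sum_i|y_i|^2+(A+\ell_1)\re\sum_i(\bar\nu_iy_i)^2 .
\]
Substituting $y_i=n^{-1/2}\nu_i\sum_{k\in\mathbb Z_n}\xi_ke^{jki\psi}$ turns it into
\[
\textstyle\sum_k(A+\ell_{1+k})|\xi_k|^2+(A+\ell_1)\re\sum_k\xi_k\xi_{-k}.
\]
The term $k=0$ is $2(A+\ell_1)(\re\xi_0)^2$, and its null direction is the rotation. For $k\ne0$, the block $\{k,-k\}$ is positive definite if
\begin{multline*}
(A+\ell_{1+k})(A+\ell_{1-k})-(A+\ell_1)^2\\
=\ell_k(2A\cos\psi+\ell_k-2\ell_1)
\end{multline*}
is positive. Here we used $\ell_{1+k}+\ell_{1-k}=2\ell_1+2\ell_k\cos\psi$ and $\ell_{1+k}\ell_{1-k}=(\ell_k-\ell_1)^2$. Since $\ell_k\ge\ell_1$, it suffices that $\ell_1<2A\cos\psi$.

In case (i), take $\mu=0$, $V=1$ and $E=b_0+\ell_1$. The condition reads $\lambda_0<2\cos\psi$. Step 1 of Theorem~\ref{thm:landscape} transfers positive definiteness to $U$ on $\{g=0\}$.

In case (ii), the number $v:=\lambda_\mu V$ solves $v^2+v=\lambda_\mu$, and the condition reads $v<\cos\psi$.

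The descent inequality in the proof of Theorem~\ref{thm:global} did not use the index, so Lemma~\ref{lem:local} gives exponential stability. Both bounds tend to $2$ as $n\to\infty$, which proves the last statement.
\end{proof}

In particular, on every unloaded uniform ring with at least five buses, the regulation tuning $\mu\gg1$, $u=0$ admits a stable circulating flow. On the same ring, C2 synchronizes almost every solution and brings every voltage to its nominal value. For C3 with arbitrary $\mu$, the optimal universal threshold lies in $[2,40/9]$, and we do not determine it.

\subsection{Analysis with Active Power Transfers}
When $p\neq0$, the potential $U-p^\top\delta$ is multivalued, and we do not prove almost-global convergence. The directions used in Theorem~\ref{thm:landscape} still constrain every stable steady state. Let $X$ be the largest effective reactance between two buses, so that
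\begin{equation}\label{eq:X}
|y_i-y_k|^2\le X\cL(y)\quad\text{for all }y,\ i,\ k .
\end{equation}

\begin{theorem}\label{thm:active}
Consider~\eqref{eq:P}--\eqref{eq:freq} under C2 on $\{g=0\}$. Let $S>0$ satisfy $\sum_ib_i^\sh\le S$ and $|p_i|\le\chi_iS$ for all $i$.
\begin{itemize}
\item[(i)] Every Lyapunov stable steady state has $\sum_iQ_i<6S$, whatever the size, topology and susceptances of the network.
\item[(ii)] If $XS\le1/40$, there is exactly one Lyapunov stable steady state, and it is asymptotically stable.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\cB(\cdot,\cdot)$ be the sesquilinear form of $\cB$, linear in its second argument. At a steady state, $P=p$ and $Q=q\chi$. With $c_i:=q\chi_i-jp_i$, these equations read
\begin{equation}\label{eq:pf}
\cB(z,z\xi)=\textstyle\sum_ic_i\xi_i\quad\text{for all }\xi\in\mathbb C^n .
\end{equation}

\textbf{Step 1: A necessary condition for stability.}
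Near a steady state, Steps 2 and 4 of Theorem~\ref{thm:global} apply to $H=K+U-p^\top\delta$. By Lemma~\ref{lem:local}, a stable steady state is a second-order point of $H$. Differentiating twice along $ze^{\epsilon\xi}$, with $\av\xi=0$, gives
\[
\cB(z\xi)+\re\textstyle\sum_ic_i\xi_i^2\ge0 .
\]
Apply this to $t\xi-\eta$ and to $j(t\xi+\eta)$, and add the results. The sum is a quadratic in $t\in\mathbb R$ that is nonnegative. Hence, whenever $\av\xi=\av\eta=0$,
\begin{equation}\label{eq:polar}
\re\textstyle\sum_ic_i\xi_i\eta_i\le\sqrt{\cB(z\xi)\,\cB(z\eta)} .
\end{equation}

\textbf{Step 2: Proof of (i).}
Suppose $q\ge6S$, and let $\varepsilon:=S/q\le1/6$. For this step, divide $\cB$ and $c$ by $q$. Then $\cB(z)=\sum_ic_i=1$, $\cB(\mathbf 1)\le\varepsilon$ and $|c_i-\chi_i|\le\varepsilon\chi_i$.

Let $\nu:=z/V$ and $J:=\av{1/V}$. Since $g=0$, we have $J\ge1$. The inequality $|\nu_i^2-\nu_k^2|\le2|\nu_i-\nu_k|$ gives $\cB(z\nu)\le4$. Take
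\[
\xi:=1/z-a\mathbf 1,\qquad \eta:=\nu-a'\mathbf 1,
\]
where $a:=\av{1/z}$ and $a':=\av\nu$. Put $\sigma:=\cB(z,\mathbf 1)$ and $\sigma':=\cB(z,z\nu)$. By~\eqref{eq:pf}, $|\sigma-a|\le\varepsilon J$ and $|\sigma'-a'|\le\varepsilon$. Expanding,
\begin{align*}
\textstyle\sum_ic_i\xi_i\eta_i&=\textstyle\sum_ic_i/V_i-\sigma\sigma'+(\sigma-a)(\sigma'-a'),\\
\cB(z\xi)+|\sigma|^2&=\cB(\mathbf 1)+|\sigma-a|^2\le\varepsilon+\varepsilon^2J^2,\\
\cB(z\eta)+|\sigma'|^2&=\cB(z\nu)+|\sigma'-a'|^2\le4+\varepsilon^2 .
\end{align*}
The real part of $\sum_ic_i/V_i$ is $J$. Thus~\eqref{eq:polar} and the Cauchy--Schwarz inequality yield
\begin{align*}
(1-\varepsilon^2)J&\le\sqrt{\cB(z\xi)\cB(z\eta)}+|\sigma||\sigma'|\\
&\le J\sqrt{(\varepsilon+\varepsilon^2)(4+\varepsilon^2)} .
\end{align*}
For $\varepsilon\le1/6$, the left side exceeds $0.97J$ and the right side is below $0.89J$. This contradiction proves (i).

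\textbf{Step 3: Existence.}
Let $XS\le1/40$, and consider the compact set $\mathcal R:=\{g=0,\ \cB(z)\le6S\}$. On $\mathcal R$, \eqref{eq:X} gives $|z_i-z_k|\le0.39$. Some bus $l$ has $V_l\ge1$, and all phasors lie in the disc of radius $0.39$ about $z_l$. On this disc a branch of the logarithm has Lipschitz constant $1/0.61$. Hence $|\log z_i-\log z_k|\le0.64$.

Fix the rotation by $\av{\log z}=0$. Then $|\log z_i|\le0.64$, and $\delta$ is single-valued and continuous on $\mathcal R$. The function $U-p^\top\delta$ is at most $S/2$ at $z=\mathbf 1$. It is at least $3S-0.64S$ where $\cB(z)=6S$. Its minimum over $\mathcal R$ is therefore interior, and is a steady state.

\textbf{Step 4: Uniqueness.}
Let $z,z'\in\mathcal R$ be steady states with coefficients $c,c'$. Put $\xi:=\log z'-\log z$, so that $\av\xi=0$ and $|\xi_i|\le1.28$. By~\eqref{eq:pf},
\[
\cB(z'-z)=\textstyle\sum_ic_i(1-e^{\xi_i})+\sum_ic_i'(1-e^{-\xi_i}).
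\]
The terms linear in $\xi$ sum to $(q'-q)\av\xi=0$. Also $|e^{\pm\xi_i}-1\mp\xi_i|\le0.81|\xi_i|^2$ and $|c_i|,|c_i'|\le\sqrt{37}\,S\chi_i$. Thus $\cB(z'-z)\le10S\av{|\xi|^2}$. Since $\Var y=\frac12\sum_{i,k}\chi_i\chi_k|y_i-y_k|^2$, \eqref{eq:X} gives
\[
\Var(z'-z)\le\tfrac12X\cL(z'-z)\le\tfrac18\av{|\xi|^2}.
\]
On the other hand, $z_i'-z_i=\xi_i\int_0^1\exp(\log z_i+t\xi_i)\,dt$. The integral has real part at least $e^{-0.64}\cos0.64>0.42$. Using $\av\xi=0$,
\begin{align*}
0.42\av{|\xi|^2}&\le\re\av{\bar\xi(z'-z)}\\
&\le\sqrt{\av{|\xi|^2}\Var(z'-z)}\le0.36\av{|\xi|^2}.
\end{align*}
Therefore $\xi=0$.

The minimizer from Step 3 is thus an isolated critical point and a strict local minimum. It is asymptotically stable by LaSalle's principle applied to $H$. By (i), every stable steady state lies in $\mathcal R$, and so coincides with it.
\end{proof}

\subsection{Supporting Results}
The two lemmas below use standard arguments for descent methods~\cite{AMA,LPPSJR}. They are stated on $\mathbb T^a\times\mathbb R^b$ with its flat metric.

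\begin{lemma}\label{lem:local}
Let $\bar x$ be a fixed point of a $C^1$ map $\Psi$. Suppose that $H$ is $C^2$ and that, for some $c>0$ and all $x$ near $\bar x$,
\begin{equation}\label{eq:descent}
H(x)-H(\Psi x)\ge c\big(\|\nabla H(x)\|^2+\dist(x,\Psi x)^2\big).
\end{equation}
Then $\nabla H(\bar x)=0$. If $\nabla^2H(\bar x)$ has a negative eigenvalue, then $D\Psi(\bar x)$ has spectral radius greater than $1$, and $\bar x$ is unstable. If $\nabla^2H(\bar x)$ is positive definite, the spectral radius is less than $1$, and $\bar x$ is locally exponentially stable.
\end{lemma}

\begin{proof}
Taking $x=\bar x$ gives $\nabla H(\bar x)=0$. Let $\mathbf S:=\nabla^2H(\bar x)$, $\mathbf J:=D\Psi(\bar x)$ and $W(y):=y^\top\mathbf Sy$. Let $\sigma$ be the smallest modulus of a nonzero eigenvalue of $\mathbf S$. Expanding~\eqref{eq:descent} to second order gives
\[
W(\mathbf Jy)\le W(y)-2c\|\mathbf Sy\|^2\le W(y)-2c\sigma|W(y)| .
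\]
If $W(y)<0$, then $W(\mathbf J^ky)\le(1+2c\sigma)^kW(y)$, so $\|\mathbf J^ky\|$ grows exponentially. If $\mathbf S$ is positive definite, $\mathbf J$ is a strict contraction in the norm $\sqrt W$. The stability claims follow by linearization.
\end{proof}

\begin{lemma}\label{lem:global}
Let $H$ be real analytic with compact sublevel sets, and let $\mathcal O=\{H<\bar H\}$. Let $\Psi:\mathcal O\to\mathcal O$ be a $C^1$ local diffeomorphism satisfying~\eqref{eq:descent} on $\mathcal O$. Then every orbit converges, and almost every orbit converges to a second-order point of $H$.
\end{lemma}

\begin{proof}
An orbit $x_k$ stays in a compact subset of $\mathcal O$, so it has an accumulation point $\bar x\in\mathcal O$. The numbers $\eta_k:=H(x_k)-H(\bar x)$ decrease to $0$. If some $\eta_k=0$, the orbit is constant from then on, so assume $\eta_k>0$ for all $k$.

The \L{}ojasiewicz inequality (see~\cite{AMA}) provides $\theta\in(0,1)$ and $c'>0$ with $\|\nabla H\|\ge c'|H-H(\bar x)|^{1-\theta}$ on a ball about $\bar x$. While $x_k$ is in this ball, concavity and~\eqref{eq:descent} give
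\begin{align*}
\eta_k^\theta-\eta_{k+1}^\theta&\ge\theta\eta_k^{\theta-1}(\eta_k-\eta_{k+1})\\
&\ge2cc'\theta\dist(x_k,x_{k+1}).
\end{align*}
Start from an index at which $\eta_k$ and $\dist(x_k,\bar x)$ are small. Summing shows that the orbit stays in the ball and has finite length. It therefore converges to $\bar x$, which is a fixed point.

Finally, we use~\cite[Theorem~2]{LPPSJR}: for a $C^1$ self-map of a manifold with everywhere invertible derivative, the initial points whose orbits converge to a fixed point where the derivative has spectral radius greater than $1$ form a null set. By Lemma~\ref{lem:local}, every limit that is not a second-order point of $H$ is such a fixed point.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KCS1} V. Khatana, S. Chakraborty, and M. V. Salapaka, ``Analysis of a distributed optimization-based control architecture for inverter-interfaced virtual power plants,'' arXiv:2606.12336, 2026.
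\bibitem{KCS2} V. Khatana, S. Chakraborty, and M. V. Salapaka, ``Large-signal stability analysis of optimization-based secondary control for distributed energy resources,'' arXiv:2607.18500, 2026.
\bibitem{DPM} C. De Persis and N. Monshizadeh, ``Bregman storage functions for microgrid control,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{SSRS} J. Schiffer, T. Seel, J. Raisch, and T. Sezi, ``Voltage stability and reactive power sharing in inverter-based microgrids with consensus-based distributed voltage control,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~24, 2016.
\bibitem{SOARS} J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi, ``Conditions for stability of droop-controlled inverter-based microgrids,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{SEO} J. Schiffer, D. Efimov, and R. Ortega, ``Global synchronization analysis of droop-controlled microgrids: A multivariable cell structure approach,'' \emph{Automatica}, vol.~109, 2019.
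\bibitem{WSG} D. A. Wiley, S. H. Strogatz, and M. Girvan, ``The size of the sync basin,'' \emph{Chaos}, vol.~16, 2006.
\bibitem{LXB} S. Ling, R. Xu, and A. S. Bandeira, ``On the landscape of synchronization networks: A perspective from nonconvex optimization,'' \emph{SIAM J. Optim.}, vol.~29, 2019.
\bibitem{ABKSST} P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, and A. Townsend, ``Expander graphs are globally synchronizing,'' arXiv:2210.12788, 2022.
\bibitem{McRae} A. D. McRae, ``Benign landscapes for synchronization on spheres via normalized Laplacian matrices,'' arXiv:2503.18801, 2025.
\bibitem{SS} A. Sarlette and R. Sepulchre, ``Synchronization on the circle,'' arXiv:0901.2408, 2009.
\bibitem{MTG} J. Markdahl, J. Thunberg, and J. Gon\c{c}alves, ``Almost global consensus on the $n$-sphere,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{MPRT} A. P. Mill\'an, D. Poyato, D. N. Reynolds, and F. Tudisco, ``Synchronization of coupled Stuart--Landau oscillators: How heterogeneity can facilitate synchronization,'' arXiv:2510.05243, 2025.
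\bibitem{CH} K.-W. Chen and T.-Y. Hsiao, ``Global complete synchronization in networks of identical Stuart--Landau oscillators,'' arXiv:2601.10234, 2026.
\bibitem{CGBD} M. Colombino, D. Gro\ss, J.-S. Brouillon, and F. D\"orfler, ``Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.
\bibitem{Bacic} I. Ba\v{c}i\'c \emph{et al.}, ``A graph-theoretic view on the small-signal stability of inverter-based power grids,'' arXiv:2607.08260, 2026.
\bibitem{LM} L. Lassoued and P. Mironescu, ``Ginzburg--Landau type energy with discontinuous constraint,'' \emph{J. Anal. Math.}, vol.~77, 1999.
\bibitem{TB} L. S. Tuckerman and D. Barkley, ``Bifurcation analysis of the Eckhaus instability,'' \emph{Physica D}, vol.~46, 1990.
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, 2005.
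\bibitem{LPPSJR} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol.~176, 2019.
\end{thebibliography}
\end{document}
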